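\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm,algorithmic}

\def\T{\mathrm{T}}
\def\F{\mathrm{F}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lam}{\lambda}
\newcommand{\mc}[1]{\mathcal{#1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Storage Complexity of Explicit External Deflation\\
in the Matrix-Vector Product Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Explicit external deflation stores $k$ converged eigenvectors of an
$n\times n$ symmetric matrix $A$ and applies them at every iteration. The
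number of bits needed to store these vectors is studied for methods that may
encode them in any way and, each time they are applied, access $A$ only
through $T$ matrix-vector products. For $n/k$ above a fixed polynomial in $T$
and the inverse eigenvalue gap, the worst-case cost of accuracy $\eps$ is shown
to be $\log_2(1/\eps)-T\log_2\rho$ bits per entry, up to an additive constant
and a factor close to one. Here $\rho$ is the Chebyshev convergence factor.
Thus, in exact arithmetic, low-precision storage followed by Chebyshev
filtering is optimal. The same argument shows that, for large $n$, any
preconditioner that improves the Chebyshev residual bound by a factor of four
for all positive definite systems of condition number at most $\kappa$ occupies
$\Omega(n^2/(T^3\sqrt\kappa))$ bits. For evenly spread eigenvalues, in
contrast, about $k^2/T$ bits in total are necessary and sufficient, up to
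logarithmic factors, at high accuracy and for $T$ between a logarithm and a
small multiple of $k$.
\end{abstract}

\section{Introduction}

Consider a real symmetric matrix $A$ of order $n$ with eigenvalues
$\lam_1\le\cdots\le\lam_n$ and orthonormal eigenvectors $v_1,\dots,v_n$.
Suppose that $V=[v_1,\dots,v_k]$ has been computed. Hotelling's deflation
\cite{Hotelling}, also called explicit external deflation (EED), moves the
first $k$ eigenvalues out of the way by shifts
$\Sigma=\diag(\sigma_1,\dots,\sigma_k)$. The eigensolver then continues with
the products
\begin{equation}\label{eq:product}
y=Ax+V\Sigma V^\T x .
\end{equation}
When $A$ is sparse and $k$ is large, the second term dominates both storage
and time. The matrix $V$ occupies $nk$ words, and all of them are read at
every iteration.

Lin, Lu and Bai \cite{LLB} proved that EED is backward stable for suitable
shifts, and they raised the question of how to evaluate \eqref{eq:product}
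efficiently. The matrix powers kernels of \cite{BDLY,KCD} reduce the
communication, but they keep $V$ in full. In applications, $V$ has been
compressed by exploiting local coherence or low-rank structure of the
eigenvectors of particular operators \cite{AHP,CJL}. There is also a source of
redundancy that is common to all problems: $V$ consists of eigenvectors of
$A$, and products with $A$ are available. This leads to the question studied
here. \emph{How many bits of $V$ must be stored if $T$ products with $A$ may be
spent each time $V$ is applied?}

Much is known when nothing is stored. In \cite{NY}, Nemirovsky and Yudin
established the optimality of Krylov methods among deterministic linear
solvers. In \cite{SER}, Simchowitz, El Alaoui and Recht showed that, for large
$n$, randomized methods need $\Omega(k\log n/\sqrt{\gamma})$ products to find
an extreme $k$-dimensional eigenspace with relative gap $\gamma$. Chewi et al.\
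\cite{Chewi} reduced general randomized methods to block Krylov methods, and
this reduction has produced lower bounds for low-rank approximation \cite{BN}
and for linear systems \cite{CEMMU,DEM}. In particular, Derezi\'nski, Epperly
and Meyer \cite{DEM} showed that the Chebyshev iteration count for positive
definite systems is optimal up to a small constant factor. Trade-offs between
stored bits and queries are known for discrete problems, such as inverting a
permutation \cite{Hellman,Yao} and multiplying a vector by a Boolean matrix
whose entries are probed one at a time \cite{CKL}.

However, to our knowledge, no lower bound for matrix-vector methods allows
stored information comparable in size to $V$. In this paper we prove such
bounds, together with matching constructions. The stored information may be an
arbitrary function of $A$.
\begin{enumerate}[(i)]
\item For matrices with gap $\gamma$ and Chebyshev convergence factor $\rho$,
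applying $V$ to accuracy $\eps$ requires essentially
$\log_2(1/\eps)-T\log_2\rho$ bits per entry in the worst case, provided that
$n/k$ is a large multiple of $T^3/\sqrt\gamma$. In exact arithmetic this many
bits suffice. The lower bound also holds for the low-rank term in
\eqref{eq:product} with shifts of the order of $\|A\|_2$. Hence the storage
remains of order $nk$ until $T$ is large enough for a Chebyshev filter to
supply nearly all of the required digits.

\item For positive definite systems with condition number at most $\kappa$,
and for $n$ at least a large multiple of $T^3\sqrt\kappa$, no preconditioner
or deflation space of $o(n^2/(T^3\sqrt\kappa))$ bits improves the worst-case
Chebyshev residual bound by a factor of four.

\item For every symmetric matrix, $V$ can be stored with one word for each
pair of eigenvalues that a filter of degree $T$ does not separate. For evenly
spread eigenvalues this gives $k^2/T$ bits up to logarithmic factors, when $T$
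lies between a logarithm and a small multiple of $k$. We prove that this is
optimal, up to such factors, at high accuracy.
\end{enumerate}
The lower bounds are worst-case statements about methods that access $A$ only
through products. They do not restrict methods that exploit the entries of a
particular sparse matrix.

The main difficulty in (i) and (ii) is that a method with $S$ stored bits is a
family of $2^S$ methods without storage. We must therefore bound success
probabilities at the scale $2^{-S}$, with the correct constant in the exponent.
This becomes possible when the unwanted eigenvalues are distributed according
to the harmonic measure seen from the wanted ones.

Section~\ref{sec:model} defines the model. Section~\ref{sec:analysis} proves
(i) and (ii). Section~\ref{sec:compressed} presents the compressed
representation in (iii), an algorithm for applying it, and its optimality.
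Section~\ref{sec:conclude} lists the questions that remain open.

We write $\|\cdot\|_2$ and $\|\cdot\|_\F$ for the spectral and Frobenius
norms, $s_1(M)\ge s_2(M)\ge\cdots$ for the singular values of $M$, $M^+$ for
its pseudoinverse and $\mc R(M)$ for its range. The Chebyshev polynomial of
degree $t$ is $\mc C_t$. Logarithms are natural unless a base is shown, and
$\log^+x=\max\{\log x,0\}$. A Gaussian matrix has independent standard normal
entries. The letters $c_0$ and $C$ denote positive absolute constants that may
change between occurrences. We use the standard fact that a subset of a ball
of radius $R$ in a normed space of dimension $D$ contains a $\delta$-net with
at most $(1+2R/\delta)^D$ points.

\section{EED with limited storage}\label{sec:model}

For the eigenvalue problem we scale $A$ so that $\|A\|_2\le1$. We consider two
operations:
\begin{equation*}
\text{\emph{expansion}: } c\mapsto Vc,
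\qquad\qquad
\text{\emph{deflation}: } x\mapsto V\Sigma V^\T x .
\end{equation*}
Expansion includes the retrieval of a single eigenvector, and deflation is the
low-rank term of \eqref{eq:product}.

An \emph{$(S,T,\eps)$-scheme} for one of these operations, on a given class of
matrices, consists of an encoder and a decoder. The encoder sees $A$, $V$ and
$\Sigma$ and writes a string of $S$ bits. The decoder sees the string and an
input vector. It forms at most $T$ products $Az$, where each $z$ may depend on
all earlier results, and returns a vector. Both are arbitrary Borel maps, and
they may share a random seed that is independent of $A$. For each matrix in
the class, with probability at least $1/2$ over the seed, the decoder must be
\emph{correct}: for every input, its error is at most $\eps$ times the norm of
the input.

Only the string counts as storage. The seed, the working space and the running
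time are free. Arithmetic is exact unless stated otherwise, so the lower bounds
do not rely on rounding errors.

We will use the following observation. Let $A$ be a random member of the class.
By averaging over the seed and then choosing the most successful string, we
can fix both so that
\begin{equation}\label{eq:guess}
\Pr\nolimits_A\,[\text{the decoder is correct}]\ \ge\ 2^{-S-1}.
\end{equation}
The decoder is then a deterministic algorithm with no stored information, and
we can run it on many inputs at once. This way of removing stored information
is standard in complexity theory; see, e.g., \cite{Aaronson}.

The storage is governed by the following two quantities.
\begin{itemize}
\item The \emph{precision deficit}. For $0<\gamma\le1$, let $\mc M_\gamma$ be
the class of symmetric matrices with
\[
\lam_1,\dots,\lam_k\in[-1,-\gamma],\qquad \lam_{k+1},\dots,\lam_n\in[0,1].
\]
Set
\begin{equation}\label{eq:rho}
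\kappa=1+\frac1\gamma,\qquad
\rho=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}
=1+2\gamma+2\sqrt{\gamma+\gamma^2}<6 .
\end{equation}
A Chebyshev filter of degree $T$ damps the unwanted components by about
$\rho^{-T}$. The precision deficit is the number of bits that it fails to
supply,
\begin{equation}\label{eq:deficit}
b=\log_2(1/\eps)-T\log_2\rho .
\end{equation}

\item The \emph{pair count} at distance $h$,
\begin{equation}\label{eq:pairs}
\nu(h)=\#\{(i,j):\ 1\le i\le k,\ 1\le j\le n,\ |\lam_i-\lam_j|\le h\}.
\end{equation}
\end{itemize}
The first determines the storage in the worst case. The second measures what
can be saved when the eigenvalues are spread out.

\section{Storage analysis of EED}\label{sec:analysis}

We first represent the output of an arbitrary algorithm by a matrix polynomial
acting on a Gaussian matrix. We then show that this polynomial is large on
average over the unwanted spectrum. An accurate output therefore requires many
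Gaussian blocks to be nearly singular, and we bound the probability of that
event.

\subsection{Reduction to matrix polynomials}

The next lemma is a version of the block Krylov reduction of \cite{Chewi}. We
include a proof because we need the degree to be bounded by the number of
block products.

\begin{lemma}\label{lem:krylov}
Let $A=QA_0Q^\T$, where $A_0$ is fixed and $Q$ is a Haar distributed
orthogonal matrix. Let $X_0\in\R^{n\times k}$ be fixed, and for
$1\le t\le T+1$ let $X_t\in\R^{n\times k}$ be a function of
$AX_1,\dots,AX_{t-1}$. Assume that $N=k(T+2)\le n/2$. Then, on an enlarged
probability space, there is a Gaussian matrix $G\in\R^{n\times N}$ such that
\[
\mc R(Q^\T X_t)\subseteq\mc R\big([G,A_0G,\dots,A_0^{t-1}G]\big),
\qquad 1\le t\le T+1,
\]
and $\mc R(Q^\T X_0)$ lies in the span of the first $k$ columns of $G$.
\end{lemma}

\begin{proof}
We reveal $Q$ on a growing subspace $\mc L$, starting from $\mc L=\{0\}$. Each
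step evaluates $Q$ or $Q^\T$ at a vector determined by the data already
revealed. By the invariance of Haar measure, conditionally on these data, $Q$
is a uniformly distributed isometry from $\mc L^\perp$ onto $(Q\mc L)^\perp$.

Process $X_0,X_1,\dots,X_{T+1}$ in order, one column $x$ at a time. Choose a
unit vector $x'\perp Q\mc L$ such that $x\in Q\mc L+\R x'$. Then $Q^\T x'$ is
uniform on the unit sphere of $\mc L^\perp$. Draw, independently, a standard
Gaussian vector $g'$ in $\mc L$ and a chi variable $\chi$ with
$\dim\mc L^\perp$ degrees of freedom. The vector $g=\chi Q^\T x'+g'$ is
standard Gaussian in $\R^n$ and independent of the earlier data. Make $g$ the
next column of $G$ and add it to $\mc L$. Now $Q^\T x\in\mc L$.

After $X_t$ has been processed, with $1\le t\le T$, the matrix $A_0Q^\T X_t$ is
known. Add its columns to $\mc L$. This reveals their images $AX_t$ and
determines $X_{t+1}$. The dimension of $\mc L$ stays below $2N\le n$. By
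induction, $\mc L\subseteq\mc R([G,\dots,A_0^{t-1}G])$ while $X_t$ is being
processed, for every $t\ge1$.
\end{proof}

\subsection{Growth of matrix polynomials}

For a matrix $M$ with at least $k$ rows and $k$ columns, define
\[
\Phi(M)=\sum_{j=1}^k\log^+s_j(M)=\max_{0\le i\le k}\log\|{\wedge^i}M\|_2 ,
\]
where $\wedge^iM$ is the $i$-th compound matrix and $\wedge^0M=1$. Compound
matrices are multiplicative, and $\log^+x\le x^2/4$. Hence
\begin{equation}\label{eq:Phi}
\Phi(MM')\le\Phi(M)+\Phi(M'),\quad
\Phi(aM)\le\Phi(M)+k\log^+|a|,\quad
\Phi(M)\le\tfrac14\|M\|_\F^2 .
\end{equation}

The map $\lam(w)=\frac12-\frac14(w+w^{-1})$ takes the unit circle onto $[0,1]$
and takes $1/\rho$ to $-\gamma$. Let $\omega$ be the image under this map of
the Poisson measure of the unit disk at $1/\rho$. This is the harmonic measure
of $[0,1]$ seen from $-\gamma$. Given an integer $J$, define
$\mu_1<\cdots<\mu_J=1$ by
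\begin{equation}\label{eq:nodes}
\omega([0,\mu_l])=l/J .
\end{equation}

The following lemma is a discrete Poisson--Jensen inequality. Its essential
feature is that the number of nodes does not depend on the size of the matrix
polynomial.

\begin{lemma}\label{lem:jensen}
Let $d\ge1$, $0<\theta\le1/2$ and $J\ge6d^2\sqrt\kappa/\theta$. Every real
$N\times k$ matrix polynomial $P$ of degree at most $d$, with $N\ge k$,
satisfies
\begin{equation}\label{eq:jensen}
\frac1J\sum_{l=1}^J\Phi(P(\mu_l))\ \ge\
(1-\theta)\big(\Phi(P(-\gamma))-kd\log\rho\big)-2k .
\end{equation}
\end{lemma}

\begin{proof}
Write $\widetilde P(w)=w^dP(\lam(w))=\sum_{j=0}^{2d}P_jw^j$ and
$\mc I=\int\Phi(P(\lam))\,d\omega(\lam)$. The function $\Phi(\widetilde P(w))$
is subharmonic, because it is a maximum of logarithms of norms of analytic
functions. The Poisson inequality \cite{Ransford} gives
$\Phi(\widetilde P(1/\rho))\le\mc I$. Since
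$P(-\gamma)=\rho^d\widetilde P(1/\rho)$,
\begin{equation}\label{eq:poisson}
\Phi(P(-\gamma))\le\mc I+kd\log\rho .
\end{equation}
It remains to compare $\mc I$ with the average over the nodes.

Let $\widehat P$ be the matrix with block rows $P_0,\dots,P_{2d}$. For any
$2d+1$ equally spaced points $w_i$ on the unit circle, Parseval's identity
gives
\[
\widehat P^\T\widehat P=\frac1{2d+1}\sum_iP(\lam(w_i))^\T P(\lam(w_i)).
\]
The function $H\mapsto\log\det(I+H)$ is monotone and subadditive on positive
semidefinite matrices. Also
$\Phi(M)\le\frac12\log\det(I+M^\T M)\le\Phi(M)+k$ when $M$ has $k$ columns.
Therefore $\Phi(\widehat P)\le\sum_i\big(k+\Phi(P(\lam(w_i)))\big)$. We average
over rotations of the points $w_i$. The Poisson kernel at $1/\rho$ is at least
$(\rho-1)/(\rho+1)=1/\sqrt\kappa$, so
\begin{equation}\label{eq:coeff}
\Phi(\widehat P)\le(2d+1)\big(k+\sqrt\kappa\,\mc I\big).
\end{equation}

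Let $r_\tau(M)$ be the number of singular values of $M$ that exceed $\tau$, and
put $a=4\sqrt{2d+1}$. Fix $\tau\ge1$. Let $r=r_{\tau/a}(\widehat P)$, and let
$W\in\R^{k\times r}$ contain the $r$ leading right singular vectors of
$\widehat P$. By the Cauchy--Schwarz inequality,
\[
\|P(\lam)(I-WW^\T)\|_2\le\sqrt{2d+1}\,\|\widehat P(I-WW^\T)\|_2\le\tau/4,
\qquad \lam\in[0,1].
\]
Consequently, for every $\tau'\in[\tau/2,3\tau/4]$ and $\lam\in[0,1]$,
\begin{equation}\label{eq:sandwich}
r_\tau(P(\lam))\le r_{\tau'}(P(\lam)W)\le r_{\tau/2}(P(\lam)).
\end{equation}
Choose $\tau'$ different from the singular values of $P(0)W$. Then
\[
\det\big(W^\T P(\lam)^\T P(\lam)W-\tau'^2I\big)
\]
is a nonzero polynomial of degree at most $2rd$. The middle term of
\eqref{eq:sandwich} is locally constant away from the zeros of this polynomial.
Near a zero it varies by at most the nullity of the matrix inside the
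determinant, and this nullity is at most the multiplicity of the zero. The
oscillations of the middle term over the $J$ cells
$[0,\mu_1],(\mu_1,\mu_2],\dots,(\mu_{J-1},\mu_J]$ thus add up to at most $2rd$.
Each cell has measure $1/J$, so
\[
\int r_\tau(P(\lam))\,d\omega(\lam)\le
\frac1J\sum_{l=1}^Jr_{\tau/2}(P(\mu_l))+\frac{2d}J\,r_{\tau/a}(\widehat P).
\]

Integrate this inequality against $d\tau/\tau$ over $[1,\infty)$. Since
$\int_1^\infty r_\tau(M)\,d\tau/\tau=\Phi(M)$ for a matrix with $k$ columns, we
obtain
\[
\mc I\le\frac1J\sum_{l=1}^J\Phi(2P(\mu_l))+\frac{2d}J\,\Phi(a\widehat P).
\]
By \eqref{eq:Phi}, \eqref{eq:coeff} and $\log a\le2d$, we have
$\Phi(a\widehat P)\le5dk+3d\sqrt\kappa\,\mc I$. The assumption on $J$ now gives
\[
(1-\theta)\,\mc I\le\frac1J\sum_{l=1}^J\Phi(P(\mu_l))
+k\Big(\log2+\frac{10d^2}J\Big)
\le\frac1J\sum_{l=1}^J\Phi(P(\mu_l))+2k .
\]
Together with \eqref{eq:poisson}, this proves \eqref{eq:jensen}.
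\end{proof}

\subsection{Singular values of Gaussian blocks}

Next we bound the exponential moments of $\Phi$ for a Gaussian matrix and for
its pseudoinverse.

\begin{lemma}\label{lem:gauss}
\begin{enumerate}[(i)]
\item If $G\in\R^{m\times N}$ is Gaussian, $k\le N$ and $q=m-N-1\ge1$, then
\[
\E\exp\big(q\,\Phi(\sqrt m\,G^+)\big)\le e^{3km}.
\]
\item If $G$ is Gaussian with $D$ entries and $t>0$, then
$\E\exp\big(t\,\Phi(G/\sqrt t)\big)\le2^{D/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $H=m(G^\T G)^{-1}$. Its eigenvalues are the squared singular values of
$\sqrt m\,G^+$. Fix $U\in\R^{N\times i}$ with orthonormal columns. By rotation
invariance, $\det(U^\T HU)$ is distributed as the trailing principal minor of
$H$ of order $i$. By Gram--Schmidt orthogonalization of the columns of $G$,
that minor is a product of independent variables $m/\chi^2_{m-N+j}$,
$j=1,\dots,i$. Each chi-square variable has at least $q+2$ degrees of freedom,
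and
\[
\E\,(m/\chi^2_{q+2})^{q/2}=\frac{(m/2)^{q/2}}{\Gamma(q/2+1)}\le e^{m/2}.
\]
Hence $\E\det(U^\T HU)^{q/2}\le e^{im/2}$.

Let $\mc N_i$ be a $\frac12$-net, in the spectral norm, of the $N\times i$
matrices with orthonormal columns, with $|\mc N_i|\le5^{Ni}$. Let the diagonal
matrix $D_i$ contain the $i$ largest eigenvalues of $H$, and let $U_*$ contain
the corresponding eigenvectors. Some $U\in\mc N_i$ has $s_i(U_*^\T U)\ge1/2$.
Since $H\succeq U_*D_iU_*^\T$, it follows that
$\det D_i\le4^i\det(U^\T HU)$. Therefore
\[
\E\exp\big(q\,\Phi(\sqrt m\,G^+)\big)
=\E\max_{0\le i\le k}(\det D_i)^{q/2}
\le\sum_{i=0}^k\big(2^q5^Ne^{m/2}\big)^i
\le2(5\sqrt e)^{km}\le e^{3km}.
\]

(ii) By \eqref{eq:Phi}, the expectation is at most
$\E\exp(\|G\|_\F^2/4)=2^{D/2}$.
\end{proof}

\subsection{Optimal storage of the eigenvectors}

We can now determine the storage in the worst case.

\begin{theorem}\label{thm:main}
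Let $0<\eta\le1$ and $T\ge1$. Assume that the precision deficit $b$ in
\eqref{eq:deficit} is nonnegative and that
\begin{equation}\label{eq:dimension}
n\ge500\,\eta^{-2}\,k\,T^3\sqrt\kappa .
\end{equation}
\begin{enumerate}[(i)]
\item Every $(S,T,\eps)$-scheme for expansion on $\mc M_\gamma$ satisfies
\begin{equation}\label{eq:lower}
S\ge nk\big((1-\eta)b-21\big).
\end{equation}
So does every $(S,T,\eps)$-scheme for deflation on $\mc M_\gamma$, under any
rule for choosing the shifts that gives $\sigma_i\ge1/2$.

\item There is a deterministic $(S,T,\eps)$-scheme for expansion on
$\mc M_\gamma$ with
\begin{equation}\label{eq:upper}
S\le nk\big((1+\eta)b+5\big).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Set $\theta=\eta/2$, $d=T+1$, $N=k(T+2)$ and
\[
J=\lceil6d^2\sqrt\kappa/\theta\rceil,\qquad
m=\lfloor(n-k)/J\rfloor,\qquad q=m-N-1 .
\]
We have $J\le49T^2\sqrt\kappa/\eta$ and $N+2\le5kT$. Hence
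\eqref{eq:dimension} implies
\begin{equation}\label{eq:qJ}
n\ge mJ\ge qJ\ge n-k-J(N+2)\ge(1-\theta)n .
\end{equation}
With the nodes \eqref{eq:nodes} and a Haar distributed $Q$, define
\begin{equation}\label{eq:hard}
A_0=\diag(-\gamma I_k,\ \mu_1I_m,\ \dots,\ \mu_JI_m,\ I_{n-k-mJ}),
\qquad A=QA_0Q^\T .
\end{equation}
Then $A\in\mc M_\gamma$, and we take $V$ to be the first $k$ columns of $Q$.

We run the decoder on $k$ inputs in parallel and collect the outputs in
$Z\in\R^{n\times k}$. For expansion, the inputs are the columns of $I_k$. For
deflation, they are the columns of a matrix $X$ with $X^\T X=I_k$ and
$\|X-V\|_2\le1/2$. Such an $X$ can be taken from a fixed net of at most
$5^{nk}$ matrices, and we fix it together with the seed and the string, as in
\eqref{eq:guess}. In both cases we obtain a deterministic algorithm with $T$
block products such that, with probability at least $2^{-S-1}5^{-nk}$,
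\begin{equation}\label{eq:success}
\|Z-VK\|_\F\le\sqrt k\,\eps
\quad\text{for some $K\in\R^{k\times k}$ with $s_k(K)\ge1/4$.}
\end{equation}
Here $K=I_k$ for expansion and $K=\Sigma V^\T X$ for deflation.

By Lemma~\ref{lem:krylov} with $X_{T+1}=Z$, there are a Gaussian matrix $G$ and
matrices $B_t\in\R^{N\times k}$ such that $Q^\T Z=\sum_{t=0}^TA_0^tGB_t$. The
$B_t$ may depend on $G$ in any way. Let $G_0,G_1,\dots,G_J$ and
$Z_0,Z_1,\dots,Z_J$ be the block rows of $G$ and $Q^\T Z$ that correspond to
the first $J+1$ blocks in \eqref{eq:hard}. The polynomial
$P(\lam)=\eps^{-1}\sqrt{mJ}\sum_t\lam^tB_t$ satisfies, almost surely,
\begin{equation}\label{eq:blocks}
\frac{Z_0}\eps=\frac{G_0}{\sqrt{mJ}}\,P(-\gamma),
\qquad
P(\mu_l)=\big(\sqrt m\,G_l^+\big)\frac{\sqrt J\,Z_l}\eps,\quad 1\le l\le J .
\end{equation}
Define
\[
Y_0=\Phi\big(G_0/\sqrt{mJ}\big),\qquad
Y=\frac1J\sum_{l=1}^J\Phi\big(\sqrt m\,G_l^+\big).
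\]

Assume that \eqref{eq:success} holds. Then
$\sum_{l\ge1}\|Z_l\|_\F^2\le k\eps^2$, so \eqref{eq:Phi} and \eqref{eq:blocks}
give
\begin{equation}\label{eq:bulk}
\frac1J\sum_{l=1}^J\Phi(P(\mu_l))\le Y+\frac k4 .
\end{equation}
Moreover, $Z_0-K$ has at most $64k\eps^2$ singular values above $1/8$. By
Weyl's inequalities, at least $k(1-64\eps^2)$ singular values of $Z_0$ are at
least $1/8$. For $\eps\le1/8$ this gives
\[
\Phi(Z_0/\eps)\ge k(1-64\eps^2)\log\frac1{8\eps}\ge k\log\frac1\eps-3k .
\]
For $\eps>1/8$ the last expression is negative, so it is again a lower bound.
By \eqref{eq:Phi} and \eqref{eq:blocks},
\begin{equation}\label{eq:target}
\Phi(P(-\gamma))\ge k\log(1/\eps)-3k-Y_0 .
\end{equation}
Insert \eqref{eq:bulk} and \eqref{eq:target} into Lemma~\ref{lem:jensen} and
use $\log\rho<2$. We obtain
\begin{equation}\label{eq:rare}
Y+Y_0\ge k\big((1-\theta)\,b\log2-8\big).
\end{equation}

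The event \eqref{eq:rare} involves only $G$. The blocks of $G$ are independent,
so Lemma~\ref{lem:gauss} and \eqref{eq:qJ} give
\[
\E\exp\big(qJ(Y+Y_0)\big)\le e^{3kmJ}\,2^{kN/2}\le e^{4nk}.
\]
By Markov's inequality, \eqref{eq:qJ} and $(1-\theta)^2\ge1-\eta$, the
probability of \eqref{eq:rare} is at most
\begin{equation}\label{eq:prob}
e^{12nk}\,2^{-(1-\eta)nkb}.
\end{equation}
It is also at least $2^{-S-1}5^{-nk}$. Since $12/\log2+\log_25+1<21$, the bound
\eqref{eq:lower} follows.

(ii) Let $p(\lam)=\mc C_T(1-2\lam)$. Then $|p|\le1$ on $[0,1]$, and
$\rho^T/2\le p\le6^T$ on $[-1,-\gamma]$. Put $\delta=2^{-b}/8=\eps\rho^T/8$.
The encoder selects $\widetilde V$ from a $\delta$-net of the unit ball of the
spectral norm, with $\|\widetilde V-V\|_2\le\delta$. With
$\Lambda=\diag(\lam_1,\dots,\lam_k)$, the matrix
\[
K=(V^\T\widetilde V)^{-1}p(\Lambda)^{-1}
\]
satisfies $\|K\|_2\le3\rho^{-T}$ and $V^\T p(A)\widetilde VK=I_k$. Hence
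\[
\|p(A)\widetilde VK-V\|_2
=\|(I-VV^\T)\,p(A)(\widetilde V-V)K\|_2\le3\delta\rho^{-T}<\eps/2 .
\]
The encoder also selects $\widetilde K$ from a net of the ball of radius $3$,
with $\|\widetilde K-K\|_2\le6^{-T}\eps/2$. The decoder returns
$p(A)\widetilde V\widetilde Kc$. This takes $T$ products and has error at most
$\eps\|c\|_2$. The pair $(\widetilde V,\widetilde K)$ can be specified with at
most
\[
nk(b+\log_217)+k^2(b+6T+4)+1
\]
bits. By \eqref{eq:dimension}, this is bounded by \eqref{eq:upper}.
\end{proof}

\begin{remark}
The matrix \eqref{eq:hard} has norm one, and the shifts recommended in
\cite{LLB} for backward stability all equal one on it. They are therefore
covered by the lower bound. Conversely, the transpose of
$p(A)\widetilde V\widetilde K$ can also be applied with $T$ products. If
bounded shifts are stored as well, the string in part (ii) supports deflation
to accuracy $O(\eps)$ with $2T$ products.
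\end{remark}

\begin{remark}
The proof of part (i) allows the $k$ runs to share all their results. Thus
\eqref{eq:lower} holds for any eigensolver that starts from $S$ bits of side
information, multiplies $A$ by $T$ blocks of $k$ vectors, and satisfies
\eqref{eq:success} with probability at least $1/2$. In the worst case, a warm
start of any form is worth essentially no more than the same number of leading
bits of $V$.
\end{remark}

\subsection{Preconditioned linear systems}

The same argument applies to a sequence of systems $Ax=y$ with a common matrix.
Here the encoder sees $A$, the input is $y$, and the decoder is correct if it
returns $x$ with $\|y-Ax\|_2\le\eps\|y\|_2$ for every $y$. The string may hold
a deflation space, an incomplete factorization, a multilevel hierarchy or
anything else, and applying it is free.

Consider the symmetric matrices with spectrum in $[\gamma,1+\gamma]$. Up to
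scaling, these are the positive definite matrices with condition number at most
$\kappa$, where $\kappa\ge2$. With no storage and $T$ products, the Chebyshev
iteration attains $\eps=2\rho^{-(T+1)}$.

\begin{theorem}\label{thm:linear}
Let $T\ge1$ and $n\ge CT^3\sqrt\kappa$. Every $(S,T,\eps)$-scheme for linear
systems on this class with $\eps\le\frac12\rho^{-(T+1)}$ satisfies
\[
S\ge\frac{c_0\,n^2}{T^3\sqrt\kappa}.
\]
\end{theorem}

\begin{proof}
Apply the decoder $50$ times, each time to the current residual. This gives a
scheme with the same string, at most $T'=50(T+1)$ products, and accuracy
$\eps'=2^{-50}\rho^{-T'}$. Its precision deficit is $b=50$. Take $\eta=1/2$,
and let $k\ge1$ be the largest integer for which \eqref{eq:dimension} holds
with $T'$ in place of $T$. We use the notation of the preceding proof for these
parameters.

In \eqref{eq:hard}, replace the block $-\gamma I_k$ by zero, and let
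$A=Q(A_0+\gamma I)Q^\T$. Run the new scheme on the columns of a fixed
$X_0\in\R^{n\times k}$ with $X_0^\T X_0=I_k$, and let $Z$ collect the outputs.
For a suitable fixed seed and string, $\|X_0-AZ\|_\F\le\sqrt k\,\eps'$ with
probability at least $2^{-S-1}$.

By Lemma~\ref{lem:krylov}, $Q^\T Z=\sum_{t\le T'}A_0^tGB_t$ and
$Q^\T X_0=GB$, where only the first $k$ rows of $B$ are nonzero. Define
\[
P(\lam)=\frac{\sqrt{mJ}}{\eps'}
\Big(B-(\lam+\gamma)\sum_{t\le T'}\lam^tB_t\Big),
\]
which has degree at most $d=T'+1$. The second identity in \eqref{eq:blocks}
holds with the block rows of $Q^\T(X_0-AZ)$ in place of the $Z_l$. Hence a
small residual implies \eqref{eq:bulk}. Let $G'$ consist of the first $k$
columns of $G$, and redefine $Y_0=\Phi(G'/\sqrt{mJ})$. Since
$P(-\gamma)=\sqrt{mJ}\,B/\eps'$ and $GB$ has orthonormal columns,
\eqref{eq:Phi} gives \eqref{eq:target}. So a small residual again implies
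\eqref{eq:rare}.

The variables $Y$ and $Y_0$ are now dependent. The Cauchy--Schwarz inequality
and Lemma~\ref{lem:gauss} still give
\[
\E\exp\big(\tfrac12qJ(Y+Y_0)\big)\le\big(e^{3nk}2^{nk/2}\big)^{1/2}\le e^{2nk}.
\]
The probability of \eqref{eq:rare} is therefore at most the square root of
\eqref{eq:prob}, which is $(e^{12}2^{-25})^{nk/2}\le2^{-3nk}$. Thus
$S\ge3nk-1$, and $k\ge c_0n/(T^3\sqrt\kappa)$.
\end{proof}

\section{Compressed EED}\label{sec:compressed}

For the matrix \eqref{eq:hard}, a constant fraction of the spectrum lies within
$O(\gamma)$ of the deflated eigenvalues. The pair count at that distance is
therefore of order $nk$. In this section we show that such crowding is the only
obstacle to compression, and we determine the storage when it is absent.

\subsection{Sparse representation of the eigenvectors}

We represent each eigenvector as a polynomial filter applied to a sparse
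vector. The rows are selected by the maximum volume principle \cite{GTZ}. A
similar selection is used in \cite{DLY} to represent an invariant subspace by
columns of its projector. Evaluating many filters in one recurrence is the idea
behind filter diagonalization \cite{WN}, and block Krylov representations of
inverses over finite fields \cite{Eberly} are an algebraic analogue.

Let $1/n\le h\le1$ and $0<\eps\le1/2$. Set
\[
p=\lceil\log_2(n/\eps)\rceil+2,\qquad M=\lceil4\pi/h\rceil,\qquad
T=p(M-1)\le4\pi p/h,
\]
and take a power of the Fej\'er kernel,
\[
\varphi(\vartheta)
=\Big(\frac{\sin(M\vartheta/2)}{M\sin(\vartheta/2)}\Big)^{2p}
=\sum_{t=0}^Ta_t\cos t\vartheta,
\qquad a_t\ge0,\quad\sum_ta_t=1 .
\]
The second expression shows that $\varphi\ge1/2$ for $|\vartheta|\le1/T$. The
first shows that $\varphi\ge0$, and that $\varphi\le4^{-p}$ for
$h/2\le|\vartheta|\le\pi$. For $\xi_w=\pi w/(2T)$, $w=0,\dots,2T$, define
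\begin{equation}\label{eq:filter}
f_w(\lam)=2\sum_{t=0}^Ta_t\cos(t\xi_w)\,\mc C_t(\lam),
\quad\text{so that}\quad
f_w(\cos\vartheta)=\varphi(\vartheta-\xi_w)+\varphi(\vartheta+\xi_w).
\end{equation}
Write $\lam_j=\cos\vartheta_j$ with $\vartheta_j\in[0,\pi]$, and let
$\xi_{w(i)}$ be a grid point nearest to $\vartheta_i$.

\begin{lemma}\label{lem:sparse}
There are index sets $\mc J_w\subseteq\{1,\dots,n\}$ and vectors
$z_1,\dots,z_k$ such that $z_i$ is supported on $\mc J_{w(i)}$,
$\|z_i\|_2\le2n$, and
\[
\sum_{i=1}^k|\mc J_{w(i)}|\le\nu(h),\qquad
\sum_w|\mc J_w|\le(8p+1)n,\qquad
\|f_{w(i)}(A)z_i-v_i\|_2\le4^{1-p}n .
\]
\end{lemma}

\begin{proof}
Let the columns of $U_w$ be the $n_w$ eigenvectors $v_j$ with
$|\vartheta_j-\xi_w|<h/2$. Each eigenvector occurs in at most
$2Th/\pi+1\le8p+1$ of these matrices. Since
$|\vartheta_i-\xi_{w(i)}|\le1/T<h/2$, the vector $v_i$ is a column of
$U_{w(i)}$, and every column $v_j$ of that matrix has $|\lam_j-\lam_i|\le h$.
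The two counting bounds therefore hold if $|\mc J_w|=n_w$.

Let $\mc J_w$ select $n_w$ rows of $U_w$ that form a square matrix $U_w'$ with
the largest determinant in modulus. By Cramer's rule, the entries of
$U_w(U_w')^{-1}$ have modulus at most one. Hence $\|(U_w')^{-1}\|_2\le n$. For
$w=w(i)$, let $z_i$ be the vector supported on $\mc J_w$ that solves
\[
U_w^\T z_i=U_w^\T v_i/f_w(\lam_i).
\]
Since $f_w(\lam_i)\ge1/2$, we have $\|z_i\|_2\le2n$. The component of
$f_w(A)z_i$ in $\mc R(U_w)$ is exactly $v_i$. For an eigenvector $v_j$ outside
$U_w$, both $\vartheta_j-\xi_w$ and $\vartheta_j+\xi_w$ are at distance at
least $h/2$ from $2\pi\mathbb Z$. Thus $|f_w(\lam_j)|\le2\cdot4^{-p}$, which
gives the error bound.
\end{proof}

\subsection{Algorithm}

The encoder stores the indices $w(i)$, the sets $\mc J_{w(i)}$, and the nonzero
entries of the $z_i$ rounded to $O(p)$ bits. Algorithm~\ref{alg:expand}
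evaluates $\sum_ic_if_{w(i)}(A)z_i$ by a single Clenshaw recurrence. The
numbers $a_t$ and $\cos(t\xi_w)$ come from a table of length $O(T)$ that does
not depend on $A$.

\begin{algorithm}[ht]
\caption{Expansion from the sparse representation}\label{alg:expand}
\begin{algorithmic}[1]
\REQUIRE the stored data $w(i)$ and $z_i$; a vector $c\in\R^k$.
\ENSURE an approximation of $Vc$.
\STATE form the sparse vectors $y_w=\sum_{i:\,w(i)=w}c_iz_i$;
\STATE $x_{T+1}=x_{T+2}=0$;
\FOR{$t=T,T-1,\dots,1$}
\STATE $x_t=2a_t\sum_w\cos(t\xi_w)\,y_w+2Ax_{t+1}-x_{t+2}$;
\ENDFOR
\STATE return $2a_0\sum_wy_w+Ax_1-x_2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:compress}
Let $A$ be symmetric with $\|A\|_2\le1$, let $1/n\le h\le1$, and let
$0<\eps\le1/2$. The matrix $V$ can be stored in $O(\nu(h)\log(n/\eps))$ bits so
that each of $Vc$ and $V^\T x$ is computed, with error at most $\eps$ times the
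norm of the input, using
\[
T=O\big(h^{-1}\log(n/\eps)\big)\ \text{products with $A$}
\quad\text{and}\quad
O\big(\nu(h)+nT\log(n/\eps)\big)\ \text{other operations.}
\]
This remains true in floating point arithmetic with unit roundoff $u$, and with
products $Az$ that have errors of norm at most $u\|z\|_2$, provided that
$u\le\eps(nT)^{-C}$.
\end{theorem}

\begin{proof}
Let $\widehat V$ have the columns $f_{w(i)}(A)z_i$. By Lemma~\ref{lem:sparse},
$\|\widehat V-V\|_2\le4^{1-p}n^{3/2}\le\eps/8$. Since $\|f_w(A)\|_2\le2$,
rounding the entries of the $z_i$ to $O(p)$ bits keeps this error below
$\eps/2$. There are at most $\nu(h)$ entries, and each index takes $O(p)$ bits.

Put $r_t=2a_t\sum_w\cos(t\xi_w)y_w$. By \eqref{eq:filter},
$\widehat Vc=\sum_t\mc C_t(A)r_t$, which is the sum computed by
Algorithm~\ref{alg:expand}. Forming the $y_w$ costs $O(\nu(h))$ operations. By
Lemma~\ref{lem:sparse}, each $r_t$ costs $O(np)$ operations. For
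$\widehat V^\T x$, generate the vectors $\mc C_t(A)x$ by the three-term
recurrence, accumulate the entries of $f_w(A)x$ on $\mc J_w$, and take inner
products with the $z_i$. The cost is the same.

In both recurrences, a vector introduced at one step reaches later steps
multiplied by a Chebyshev polynomial of the first or second kind in $A$. Such a
matrix has norm at most $T+1$. Since $\|z_i\|_2=O(n)$, all intermediate
quantities are bounded by a fixed polynomial in $nT$ times the norm of the
input. The local errors are bounded by $u$ times such a quantity, and they
propagate in the same way. For $u\le\eps(nT)^{-C}$, induction over the steps
shows that their total effect is at most $\eps/2$ times the norm of the input.
\end{proof}

We say that the eigenvalues are \emph{evenly spread} if $k\ge4$ and
\begin{equation}\label{eq:even}
\nu(h)\le5k^2h\qquad\text{for } 1/k\le h\le1/4 .
\end{equation}
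No gap between $\lam_k$ and $\lam_{k+1}$ is required. We make three comments on
Theorem~\ref{thm:compress}.
\begin{itemize}
\item Suppose that \eqref{eq:even} holds and that a product with $A$ costs
$z\ge n$ operations. Take $h=\min\{1/4,\sqrt z/k\}$. Then, for any bounded
shifts, \eqref{eq:product} costs $z+k\sqrt z$ operations up to logarithmic
factors, instead of $z+nk$.

\item Under the stability conditions of \cite[Section~3]{LLB}, the vectors
computed by EED are close to exact eigenvectors of a nearby symmetric matrix
$A+\Delta$. Products with $A$ are inexact products with $A+\Delta$, so the
theorem applies to the computed vectors as well. The tolerance of the
eigensolver must then be smaller than $\eps$ by a polynomial factor in $nT$.

\item The encoder uses eigenvectors whose eigenvalues lie within $h$ of the
deflated ones. Its cost is not included in the theorem.
\end{itemize}

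\subsection{Optimality of the representation}

Finally, we show that no representation does substantially better under
\eqref{eq:even}.

\begin{theorem}\label{thm:even}
Let $\eps\le k^{-C}$ and $C\log(n/\eps)\le T\le k/500$. Let $S_*$ be the least
$S$ for which there is an $(S,T,\eps)$-scheme for expansion on the symmetric
matrices that satisfy $\|A\|_2\le1$ and \eqref{eq:even}. Then
\[
c_0\,\frac{k^2}T\log\frac1\eps\ \le\ S_*\ \le\ C\,\frac{k^2}T\log^2\frac n\eps .
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:compress} with $h=4\pi p/T$,
which lies in $[1/k,1/4]$.

For the lower bound, let $g=\lfloor k/(500T)\rfloor$ and
$L=\lfloor k/(4g)\rfloor$, so that $Lg\ge k/8$. For $1\le a\le g$, define the
disjoint index sets
\[
\mc A_a=\{4gl+a:\ 0\le l<L\},\qquad
\mc B_a=\{4gl+2g+a:\ 0\le l<L\},
\]
and put $\mc A=\bigcup_a\mc A_a$ and $\mc B=\bigcup_a\mc B_a$. Let
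$F\in\R^{\mc B\times\mc A}$ have independent centered normal entries of
variance $\eps$. Let $E$ be the symmetric $k\times k$ matrix with the blocks
$F$ and $F^\T$ in these positions and zeros elsewhere. Define
\[
A=\diag(\Lambda_0+E,\ I_{n-k}),\qquad
\Lambda_0=\diag\big(i/k-1/2\big)_{i=1}^k .
\]
By Markov's inequality, $\|F\|_\F\le k\sqrt\eps$ with probability at least
$15/16$. On this event the $k$ lowest eigenvalues are at least $1/(2k)$ apart
and more than $1/4$ below the others, so \eqref{eq:even} holds. We choose their
eigenvectors $v_i$ near the coordinate vectors $e_i$. For $i\in\mc A$,
first-order perturbation theory gives
\begin{equation}\label{eq:first}
v_i=e_i+\sum_{j\in\mc B}\frac{k\,F_{ji}}{i-j}\,e_j+O(k^4\eps).
\end{equation}

For $j\in\mc B$, let $w_{ja}\in\R^{\mc A}$ have the entries $k/(i-j)$ for
$i\in\mc A_a$ and zeros elsewhere. Then $\|w_{ja}\|_2\ge k/(3g)\ge1$. Put
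$\widehat w_{ja}=w_{ja}/\|w_{ja}\|_2$. The $r=Lg^2$ matrices
$e_j\widehat w_{ja}^\T$ have disjoint supports, so they are orthonormal in the
Frobenius inner product. Let $\zeta\in\R^r$ have the entries
$e_j^\T F\widehat w_{ja}$.

Run the decoder on the $g$ indicator vectors of $\mc A_1,\dots,\mc A_g$. If it
is correct and $\|F\|_\F\le k\sqrt\eps$, then by \eqref{eq:first} its outputs
determine $\zeta$ up to an error of norm $O(k^6\eps)$. As in \eqref{eq:guess},
we can fix the seed and the string so that this happens with probability at
least $2^{-S-2}$.

The runs use at most $gT$ products. Let $\Pi_{\mc A}$ and $\Pi_{\mc B}$ be the
orthogonal projectors onto the spans of the multiplied vectors, restricted to
the coordinates in $\mc A$ and in $\mc B$. Both have rank at most $gT$. The
products are adaptively chosen linear measurements of $F$, and they reveal
exactly $F\Pi_{\mc A}$ and $\Pi_{\mc B}F$. Conditionally on their results, $F$
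is therefore a known matrix plus $(I-\Pi_{\mc B})F'(I-\Pi_{\mc A})$, where $F'$
is an independent copy of $F$. Thus $\zeta$ is conditionally Gaussian with a
covariance $\eps\Gamma$ that satisfies $0\preceq\Gamma\preceq I$ and
\begin{equation}\label{eq:trace}
\tr(I-\Gamma)
\le\sum_{j,a}\big(\|\Pi_{\mc B}e_j\|_2^2+\|\Pi_{\mc A}\widehat w_{ja}\|_2^2\big)
\le g^2T+gT\,\Big\|\sum_{j,a}\widehat w_{ja}\widehat w_{ja}^\T\Big\|_2 .
\end{equation}

To bound the last norm, fix $a$ and $a'$. The vectors $w_{ja}$ with
$j\in\mc B_{a'}$, restricted to $\mc A_a$, are the columns of the Toeplitz
matrix
\[
\frac k{4g}\Big[\frac1{l-l'-\alpha}\Big]_{l,l'},\qquad
\alpha=\frac{2g+a'-a}{4g}\in\Big(\frac14,\frac34\Big).
\]
The numbers $1/(l-\alpha)$ are the Fourier coefficients of a multiple of
$e^{\mathrm i\alpha\vartheta}$ on $(0,2\pi)$ whose modulus is
$\pi/\sin\pi\alpha\le\pi\sqrt2$. After the columns are normalized, the squared
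norm of the matrix is thus at most $(3\pi\sqrt2/4)^2<12$. There are $g$ values
of $a'$, and different values of $a$ give disjoint supports. Hence the last
norm in \eqref{eq:trace} is at most $12g$, and
\[
\tr(I-\Gamma)\le13g^2T\le13gk/500\le r/4 .
\]

It follows that at least $r/2$ eigenvalues of $\Gamma$ are at least $1/2$. The
conditional probability that $\zeta$ lies within $O(k^6\eps)$ of a given point
is therefore at most $(Ck^6\sqrt\eps)^{r/2}\le\eps^{r/8}$. We conclude that
$S\ge\frac r8\log_2(1/\eps)-2$. Since $r\ge gk/8\ge c_0k^2/T$, this proves the
lower bound.
\end{proof}

\section{Concluding remarks}\label{sec:conclude}

We have determined how stored bits and matrix-vector products can be exchanged
when converged eigenvectors are applied. In the worst case, under the dimension
condition \eqref{eq:dimension}, one product replaces $\log_2\rho$ bits of each
entry of $V$, and no encoding obtains a better rate. For evenly spread
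eigenvalues, in the range of Theorem~\ref{thm:even}, the storage multiplied by
the number of products is $k^2$ up to logarithmic factors.

Several questions remain. For deflation alone, our worst-case upper and lower
bounds differ by a factor of two in the number of products. The lower bound of
Theorem~\ref{thm:even} concerns expansion, and deflation with special shifts
may need less storage. We do not know whether the factor $T^3\sqrt\kappa$ in
\eqref{eq:dimension} and in Theorem~\ref{thm:linear} can be removed. Finally,
Algorithm~\ref{alg:expand} has not been tested numerically. Its practical use
would call for an encoder that updates the sparse representation cheaply as new
eigenpairs converge.

\begin{thebibliography}{99}

\bibitem{Aaronson}
S.~Aaronson.
Limitations of quantum advice and one-way communication.
\emph{Theory of Computing}, 1:1--28, 2005.

\bibitem{AHP}
D.~Appel\"o, W.~D. Henshaw, and Z.~Peng.
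Numerical study of eigenvector deflation to accelerate the WaveHoltz method.
arXiv:2606.31842, 2026.

\bibitem{BDLY}
Z.~Bai, J.~Dongarra, D.~Lu, and I.~Yamazaki.
Matrix powers kernels for thick-restart Lanczos with explicit external
deflation.
In \emph{Proc. IPDPS}, 2019.

\bibitem{BN}
A.~Bakshi and S.~Narayanan.
Krylov methods are (nearly) optimal for low-rank approximation.
arXiv:2304.03191, 2023.

\bibitem{CKL}
D.~Chakraborty, L.~Kamma, and K.~G. Larsen.
Tight cell probe bounds for succinct Boolean matrix-vector multiplication.
In \emph{Proc. STOC}, 2018.

\bibitem{CEMMU}
C.~Chen, E.~N.~W. Epperly, M.~W. Mahoney, R.~A. Meyer, and J.~Urschel.
A new angle on matrix-vector complexity.
arXiv:2611.31955, 2026.

\bibitem{Chewi}
S.~Chewi, J.~de~Dios~Pont, J.~Li, C.~Lu, and S.~Narayanan.
Query lower bounds for log-concave sampling.
\emph{J. ACM}, 71, 2024.

\bibitem{CJL}
M.~A. Clark, C.~Jung, and C.~Lehner.
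Multi-grid Lanczos.
\emph{EPJ Web Conf.}, 175:14023, 2018.

\bibitem{DLY}
A.~Damle, L.~Lin, and L.~Ying.
Compressed representation of Kohn--Sham orbitals via selected columns of the
density matrix.
\emph{J. Chem. Theory Comput.}, 11:1463--1469, 2015.

\bibitem{DEM}
M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer.
The matrix-vector complexity of $Ax=b$.
arXiv:2602.04842, 2026.

\bibitem{Eberly}
W.~Eberly, M.~Giesbrecht, P.~Giorgi, A.~Storjohann, and G.~Villard.
Faster inversion and other black box matrix computations using efficient block
projections.
In \emph{Proc. ISSAC}, 2007.

\bibitem{GTZ}
S.~A. Goreinov, E.~E. Tyrtyshnikov, and N.~L. Zamarashkin.
A theory of pseudoskeleton approximations.
\emph{Linear Algebra Appl.}, 261:1--21, 1997.

\bibitem{Hellman}
M.~E. Hellman.
A cryptanalytic time-memory trade-off.
\emph{IEEE Trans. Inform. Theory}, 26:401--406, 1980.

\bibitem{Hotelling}
H.~Hotelling.
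Analysis of a complex of statistical variables into principal components.
\emph{J. Educ. Psychol.}, 24:417--441, 498--520, 1933.

\bibitem{KCD}
N.~Knight, E.~Carson, and J.~Demmel.
Exploiting data sparsity in parallel matrix powers computations.
Technical Report UCB/EECS-2013-47, University of California, Berkeley, 2013.

\bibitem{LLB}
C.-P. Lin, D.~Lu, and Z.~Bai.
Backward stability of explicit external deflation for the symmetric eigenvalue
problem.
arXiv:2105.01298, 2021.

\bibitem{NY}
A.~S. Nemirovsky and D.~B. Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}.
Wiley, 1983.

\bibitem{Ransford}
T.~Ransford.
\emph{Potential Theory in the Complex Plane}.
Cambridge University Press, 1995.

\bibitem{SER}
M.~Simchowitz, A.~El~Alaoui, and B.~Recht.
Tight query complexity lower bounds for PCA via finite sample deformed Wigner
law.
In \emph{Proc. STOC}, 2018.

\bibitem{WN}
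M.~R. Wall and D.~Neuhauser.
Extraction, through filter-diagonalization, of general quantum eigenvalues or
classical normal mode frequencies from a small number of residues or a
short-time segment of a signal. I.
\emph{J. Chem. Phys.}, 102:8011--8022, 1995.

\bibitem{Yao}
A.~C.-C. Yao.
Coherent functions and program checkers.
In \emph{Proc. STOC}, 1990.

\end{thebibliography}

\end{document}
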